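# On the gap of the max-cut semidefinite relaxation at nullity four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma=\max\{x^TQx: x\in\{-1,1\}^n\}$ be the maximum cut of a graph with nonnegative weights. Let $\bar\gamma=\min\{\mathrm{trace}(D): D \text{ diagonal},\ D\succeq Q\}$ be its semidefinite bound, and let $r$ be the nullity of $D-Q$ at the minimizer. For $r\le3$ it is known that $\gamma/\bar\gamma\ge0.8818$. We prove that for $r=4$ the infimum of $\gamma/\bar\gamma$ is already the Goemans–Williamson constant $\alpha_{GW}=0.87856\ldots$. A conjecture of Avidor and Zwick therefore fails in every dimension from four on. Assuming the Unique Games Conjecture, we also prove that approximating $\gamma$ within any fixed ratio above $\alpha_{GW}$ is NP-hard at $r=4$, even when exact solutions of the relaxation and its dual are supplied. Both results rest on a sharp inequality: among all subsets of the three-sphere, hemispheres are the most likely to separate two random points at exactly the Goemans–Williamson angle.

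**Key words.** Quadratic integer programming – Semidefinite relaxation – Maximum cut – Spherical harmonics – Hardness of approximation

## 1. Notation

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The all-ones vector is $\mathbf 1$. The unit sphere $S^{d-1}\subset\mathbb R^d$ carries its uniform probability measure, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(S^3)$. Functions are measurable and are identified if they agree almost everywhere. A *$\theta$-pair* is a uniformly random pair $(x,x')$ of points of $S^3$ at angular distance exactly $\theta$. We put

$$\alpha_{GW}=\min_{0<\theta\le\pi}\frac{\theta/\pi}{(1-\cos\theta)/2}.$$

The minimizer is $\theta_*=2.3311223\ldots$, and $\cos\theta_*=-0.6891577\ldots$.

## 2. Introduction

By a *graph* we mean a symmetric nonnegative matrix $W\in\mathbb R^{n\times n}$ with zero diagonal and entries summing to one. With $Q=\frac12(\mathrm{diag}(W\mathbf 1)-W)$, its maximum cut is the value of the quadratic integer program

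$$\text{(QIP)}\qquad \gamma:=\max_{x\in\{-1,1\}^n}x^TQx .$$

The semidefinite relaxation and its dual give the upper bound

$$\text{(SDR)}\qquad \bar\gamma:=\min_{D\text{ diagonal},\ D\succeq Q}\mathrm{trace}(D)=\max_{X\succeq0,\ X_{ii}=1}\mathrm{trace}(QX).$$

Malik, Jaimoukha, Halikias and Gungah [10] study the gap $\bar\gamma-\gamma$ through the nullity $r$ of $D-Q$. They show that the optimal $D$ is unique, so that $r$ is well defined, and that there is no gap if $r=1$. For fixed $r$ they give an upper bound, computable from $D$ in polynomial time, which is below $\bar\gamma$ whenever $\gamma<\bar\gamma$. They propose max-cut as a setting for further work. Their results raise two questions. Does a small nullity force a smaller gap? Does it allow a fixed part of the gap to be removed efficiently?

Let $\alpha_r$ be the infimum of $\gamma/\bar\gamma$ over graphs of nullity at most $r$. Goemans and Williamson [7] proved that $\gamma/\bar\gamma\ge\alpha_{GW}$ for all graphs. Feige and Schechtman [6] showed this to be sharp, using spheres of growing dimension. Every optimal $X$ has rank at most $r$, so results on low-dimensional rounding apply. They give $\alpha_2=32/(25+5\sqrt5)=0.88445\ldots$ (Delorme and Poljak [4] and Goemans; see [1]) and $\alpha_3\ge0.8818$ (Avidor and Zwick [1]).

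Avidor and Zwick conjectured that $\alpha_{GW}$ can be beaten in every fixed dimension. De Oliveira Filho and Vallentin [12] showed that this is equivalent to finding a partition of the sphere that beats the hemisphere at the angle $\theta_*$. They also bounded the ratio in dimension four from above by $0.881693$. Chang, Ghoshal and Lee [2] obtained the ratio $\alpha_{GW}+2^{-O(d)}$ for $d$-dimensional solutions that satisfy the triangle inequalities as well.

We show that four is the exact threshold.

1. $\alpha_r=\alpha_{GW}$ if and only if $r\ge4$.
2. Under the Unique Games Conjecture, it is NP-hard to beat $\alpha_{GW}$ on graphs with $r=4$. If also P $\ne$ NP, no polynomial-time upper bound removes a fixed fraction of the gap on all such graphs.

Without a restriction on $r$, the hardness statement is due to Khot, Kindler, Mossel and O'Donnell [9], together with [11]. A recent preprint [13] removes the conjecture from that unrestricted statement.

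Section 3 proves the inequality on $S^3$. Section 4 turns it into finite graphs of nullity exactly four, and Section 5 proves the hardness result. Section 6 evaluates the bound of [10] on the extremal example and lists the questions that remain.

## 3. Optimality of hemispheres in $S^3$

Write $\rho=-\cos\theta$ and $\sigma=\sin\theta$. Define the self-adjoint operator $A$ by $\langle f,Ag\rangle=-\mathbb E f(x)g(x')$, where $(x,x')$ is a $\theta$-pair. On spherical harmonics of degree $k-1$ it acts as the scalar

$$a_k=-\frac{\sin k\theta}{k\sigma},\qquad k\ge1. \tag{1}$$

We use coordinates $x=(\sin s,\ \omega\cos s)$ with $|s|\le\pi/2$ and $\omega\in S^2$. The map $g\mapsto u=\sqrt{2/\pi}\,g\cos s$ is an isometry onto $L^2(ds\,d\omega)$. Let $G$ be the Green's function of $-d^2/ds^2+9$ on $(-\pi/2,\pi/2)$ with zero boundary values, and set

$$M(g)=\int_{S^2}\iint G(s,s')\,u(s,\omega)\,u(s',\omega)\,ds\,ds'\,d\omega .$$

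This form couples only points on the same meridian. Lemma 1 bounds $A$ in terms of $M$, and Lemma 2 bounds $M$ on the difference between a cut and a hemisphere.

All decimals below are evaluated at $\theta=\theta_*$. Only finitely many numerical inequalities involving $\theta$ are used, and each is strict. The proofs therefore hold throughout some open interval around $\theta_*$, which is what "near $\theta_*$" means.

**Lemma 1.** *Let $\theta$ be near $\theta_*$, and let $g\in L^2(S^3)$ be orthogonal to $x_2,x_3,x_4$. Then*

$$\langle g,Ag\rangle\le\tfrac{14}5M(g)+\tfrac45\|x_1g\|^2+\tfrac7{10}\langle g,x_1\rangle^2. \tag{2}$$

*Proof.* **Step 1: separation of variables.** The four forms in (2) are bounded, and none of them couples distinct members of an orthonormal basis of spherical harmonics in $\omega$. Fix one such harmonic, of degree $\ell$, and put $L=\ell(\ell+1)$.

For $k\ge\ell+1$, let $u_k$ be the positive multiple of $\cos^{\ell+1}s\;C^{(\ell+1)}_{k-\ell-1}(\sin s)$ with unit norm in $L^2(ds)$, where $C^{(\lambda)}_j$ is the Gegenbauer polynomial. These functions form an orthonormal basis, and $u_k$ corresponds to a harmonic of degree $k-1$ on $S^3$. The differential equation and recurrence for these polynomials [15] read

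$$-u_k''+\frac{L}{\cos^2s}u_k=k^2u_k,\qquad u_k\sin s=b_ku_{k+1}+b_{k-1}u_{k-1},\qquad b_k=\sqrt{\frac{k(k+1)-L}{4k(k+1)}}.$$

It suffices to treat a finite sum $u=\sum_{k>\ell}c_ku_k$. If $\ell=1$, the hypothesis gives $c_2=0$. The last term of (2) is $\frac7{40}c_2^2$ if $\ell=0$, and it vanishes otherwise.

**Step 2: a lower bound for $M$.** For a finite sum $v=\sum v_ku_k$, the inequality $\cos^{-2}s\ge1+\sin^2s$ gives

$$\int(v'^2+9v^2)\le\sum_k(k^2-L+9)v_k^2-L\sum_{m>\ell}(b_{m-1}v_{m-1}+b_mv_{m+1})^2 .$$

We discard the last sum except for two terms. For $\ell=3$ we keep $12b_4^2v_5^2=1.2v_5^2$. For $\ell=4$ we keep $20(b_5v_5+b_6v_7)^2$, which is at least $v_5^2-4v_7^2$ because $(p+q)^2\ge\frac35p^2-\frac32q^2$. Thus $\int(v'^2+9v^2)\le\sum\mu_kv_k^2$, where $\mu_k=k^2-L+9$ except that

$$\mu_5=20.8\ \text{ if }\ell=3,\qquad \mu_5=13,\ \mu_7=42\ \text{ if }\ell=4.$$

Now $M(g)\ge2\int uv-\int(v'^2+9v^2)$. Taking $v_k=c_k/\mu_k$ yields $M(g)\ge\sum c_k^2/\mu_k$.

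Put $c_k=\sqrt k\,d_k$ and $\nu_m=m-L/m$. Let $\tau_k=7/4$ if $(\ell,k)=(0,2)$, and $\tau_k=0$ otherwise. After multiplication by 5, inequality (2) follows from

$$\sum_{k>\ell}\Big(\frac{14k}{\mu_k}+\frac{5\sin k\theta}{\sigma}+\tau_k\Big)d_k^2+\sum_{m>\ell}\big(\sqrt{\nu_m-1}\,d_{m-1}+\sqrt{\nu_m+1}\,d_{m+1}\big)^2\ge0. \tag{3}$$

**Step 3: cancelling the oscillation.** We complete squares, as in the usual proof of Hardy's inequality. For $\nu\ge1$ and real $y$, let $e(\nu,y)=\sqrt{\nu^2-1+y^2}-\nu$. Then

$$\big(\sqrt{\nu-1}\,p+\sqrt{\nu+1}\,q\big)^2\ge(y-1-e)p^2+(1-y-e)q^2, \tag{4}$$

since the difference is a form with nonnegative diagonal and zero determinant. Let $R=5/(2\sigma^2)=4.76134\ldots$ and choose

$$y_3=3.5,\qquad y_4=-4.4,\qquad y_6=1.15,\qquad y_m=R\cos m\theta\ \text{ for all other }m\ge0 .$$

Define

$$e_\ell=1-y_\ell,\qquad e_{\ell+1}=-1-y_{\ell+1},\qquad e_m=e(\nu_m,y_m)\quad(m\ge\ell+2).$$

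Apply (4) with $y=y_m$ to each square in (3) with $m\ge\ell+2$. The square with $m=\ell+1$ equals $2d_{\ell+2}^2$, because $\nu_{\ell+1}=1$. The left side of (3) is therefore at least $\sum S_kd_k^2$, where

$$S_k=\frac{14k}{\mu_k}+\tau_k+\Big(\frac{5\sin k\theta}\sigma+y_{k+1}-y_{k-1}\Big)-e_{k-1}-e_{k+1}. \tag{5}$$

It remains to prove $S_k>0$ for $k>\ell$, apart from $(\ell,k)=(1,2)$, where $d_2=0$. For $k\le7$, formula (5) gives the following values, rounded down.

| $\ell$ | $k=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| 0 | 5.41 | 0.012 | 1.06 | 0.14 | 0.26 | 0.21 | 0.019 |
| 1 | | – | 1.69 | 0.036 | 0.22 | 0.21 | 0.044 |
| 2 | | | 0.13 | 6.67 | 0.10 | 0.20 | 0.10 |
| 3 | | | | 5.73 | 0.024 | 0.15 | 0.21 |
| 4 | | | | | 0.023 | 5.81 | 0.19 |
| 5 | | | | | | 5.58 | 3.23 |
| 6 | | | | | | | 3.26 |

**Step 4: the range $k\ge8$.** Here the bracket in (5) vanishes. With $K=(k^2-L+9)/k$, we need

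$$e_{k-1}+e_{k+1}<14/K. \tag{6}$$

Since $\sigma^2>\frac12$,

$$y_{k-1}^2+y_{k+1}^2=R^2(1+\cos2\theta\cos2k\theta)\le2\sigma^2R^2=5R. \tag{7}$$

Suppose first that $\ell=k-1$, so that $14/K=14k/(k+9)$. Since $e(\nu,y)\le\max(|y|-1,0)$, the left side of (6) is at most $|y_{k-1}|+\max(|y_{k+1}|,1)$. By (7) this is at most $\max(\sqrt{10R},R+1)<7$, which settles $k\ge9$. For $k=8$ it is less than $6.44<112/17$.

Suppose now that $\ell\le k-2$, and write $z_m=y_m^2-1$. We have $e_{k-1}\le e(\nu_{k-1},y_{k-1})$, also when $\ell=k-2$. Moreover,

$$2Ke(\nu,y)\le(K-\nu)^2+y^2-1\qquad\text{and}\qquad 2\nu\,e(\nu,y)\le y^2-1 .$$

Hence (6) holds provided that

$$U:=(K-\nu_{k-1})^2+z_{k-1}+\frac K{\nu_{k+1}}\max(z_{k+1},0)<28 .$$

In this expression

$$0<K-\nu_{k-1}=1+\frac9k+\frac L{k(k-1)}\le2+\frac7k .$$

The ratio $K/\nu_{k+1}$ is at most $1$ for $k\ge9$, and at most $73/72$ for $k=8$. For $k\ge15$, (7) gives

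$$U\le(37/15)^2+\max(5R-2,\ R^2-1)<27.9 .$$

For the remaining $k$ we use these values, rounded up.

| $m$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|
| $z_m$ | 14.233 | 20.771 | 5.392 | 0.396 | 16.276 | 19.680 | 3.459 | 1.681 | 18.080 |

- For $k=8,11,12,13,14$, the bounds above give $U<27.97,\ 27.03,\ 26.41,\ 27.81,\ 27.79$ respectively.
- For $k=9,10$ and $\ell\le6$, we use $L\le42$ to obtain $U<27.85$ and $U<27.28$.
- For $k=10$ and $\ell=7,8$, we have $K/\nu_{11}<0.9$, and so $U<27.34$.
- For $k=9$ and $\ell=7$, we have $e_8=-1-y_8<-5$ and $e_{10}<1$, so (6) holds directly. □

Let $h=\mathrm{sign}(x_1)$. Given $x$, the coordinate $x_1'$ of a $\theta$-pair is uniform on the interval with centre $-\rho\sin s$ and half-length $\sigma\cos s$. Therefore

$$Ah=\beta h,\qquad \beta=\min\{1,\ (\rho/\sigma)|\tan s|\}. \tag{8}$$

**Lemma 2.** *Let $\theta$ be near $\theta_*$. Let $f:S^3\to\{-1,1\}$, and suppose that $g=f-h\ne0$. With $\epsilon_0=0.0175$,*

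$$\tfrac{14}5M(g)<\int\big(\beta-\tfrac45x_1^2-\epsilon_0|x_1|\big)g^2 .$$

*Proof.* Write $w(s)$ for the weight on the right. The function $g$ takes values in $\{0,-2\}$ for $s>0$ and in $\{0,2\}$ for $s<0$. Since $G>0$, pairs on opposite halves of a meridian contribute at most zero to $M$. By symmetry it suffices to show that every $E\subset(0,\pi/2)$ of positive measure satisfies

$$\tfrac{14}5\iint_{E\times E}G(s,s')\cos s\cos s'\,ds\,ds'<\int_Ew\cos^2s\,ds. \tag{9}$$

Put $\varphi=\pi-\theta$. Let $P(s)=(0,s)$ for $s\le\varphi$, and $P(s)=(0,\varphi]\cup(s,\pi/2)$ for $s>\varphi$. For distinct $s,s'$, exactly one of $s'\in P(s)$ and $s\in P(s')$ holds. So (9) follows from

$$\Psi(s):=\tfrac{28}5\int_{P(s)}G(s,s')\cos s'\,ds'<w(s)\cos s,\qquad 0<s<\pi/2. \tag{10}$$

In the variable $\delta=\pi/2-s$, and for $\delta\le\delta'$,

$$G=\frac{\sinh3\delta\,\sinh3(\pi-\delta')}{3\sinh3\pi}\le\tfrac13e^{-3\delta'}\sinh3\delta\le\tfrac16e^{-3(\delta'-\delta)}. \tag{11}$$

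**Case $s\le\varphi$.** By (11), $\Psi\le\Psi_1$, where $\Psi_1(0)=0$ and $\Psi_1'+3\Psi_1=\frac{14}{15}\cos s$. The function $F=w\cos s$ has $F(0)=0$ and

$$F'+3F=\frac\rho\sigma\cos s-\epsilon_0\cos2s+\Big[\frac{3\rho}\sigma-3\epsilon_0\cos s-\frac25-\frac65(\cos2s+\sin2s)\Big]\sin s .$$

Since $\rho/\sigma>0.951$, the bracket is positive. Also $\cos2s\le\cos s$ and $\rho/\sigma-\epsilon_0>\frac{14}{15}$. Hence $F'+3F>\Psi_1'+3\Psi_1$, which gives $F>\Psi_1$ on $(0,\varphi]$.

**Case $s>\varphi$.** Now $\delta<\delta_0:=\theta-\pi/2<0.77$ and $v:=\sin\delta<0.69$. Also $\beta=1$, so $w\ge0.1825+0.8v^2$. By (11),

$$\Psi\le\tfrac{28}{15}\big(I(\delta)+J\sinh3\delta\big),$$

where

$$I(\delta)=e^{-3\delta}\int_0^\delta\sinh3t\,\sin t\,dt,\qquad J=\int_{\delta_0}^{\pi/2}e^{-3t}\sin t\,dt=\frac{e^{-3\delta_0}(3\rho+\sigma)-3e^{-3\pi/2}}{10}<0.02584 .$$

We claim that $I\le0.152v^2$. We have $I(0)=0$ and $I'+3I=\frac12(1-e^{-6\delta})\sin\delta$, so it is enough to show that

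$$\psi(\delta):=p(\delta)-1+e^{-6\delta}>0,\qquad p(\delta)=0.304\,(2\cos\delta+3\sin\delta).$$

On $[0.57,0.77]$ the function $p$ is increasing and exceeds 1. On $[0,0.57]$ the function $\psi$ is convex, because $p<1.1<36e^{-6\delta}$. There it lies above its tangent at $0.38$, which is positive since $\psi(0.38)>0.005$ and $0<\psi'(0.38)<0.01$. This proves the claim.

Next, $\sinh(3\arcsin v)=3v+5v^3+\cdots$, and the coefficient of $v^{j+2}$ is $(j^2+9)/((j+1)(j+2))$ times that of $v^j$. This factor is less than one for $j\ge3$, so $\sinh3\delta\le3v+5v^3/(1-v^2)$. Combining these bounds gives

$$w-\frac\Psi v\ \ge\ q(v):=0.03779-0.28374\,v+v^2\Big(0.8-\frac{0.2412}{1-v^2}\Big).$$

For $v\le0.3$ we have $q\ge0.03779-0.28374v+0.5349v^2$, a quadratic with negative discriminant. On $[0.3,0.69]$ the derivative $q'$ is concave and $q'(0.3)>0$, so the minimum of $q$ is at an endpoint. Finally, $q(0.69)>0.003$. Thus $q>0$, and (10) follows. □

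We can now prove the inequality on which the rest of the paper depends.

**Theorem 1.** *There is a set $\Theta\subset(\pi-1,\pi)$, containing an open interval around $\theta_*$ and an interval $(\theta_1,\pi)$, with the following property. If $\theta\in\Theta$, $f:S^3\to\{-1,1\}$ and $(x,x')$ is a $\theta$-pair, then*

$$\Pr[f(x)\ne f(x')]\le\theta/\pi ,$$

*with equality exactly when $\{f=1\}$ is a hemisphere.*

*Proof.* The probability equals $(1+\langle f,Af\rangle)/2$, and it is $\theta/\pi$ for a hemisphere.

Let $\theta$ be near $\theta_*$, and suppose that $\langle f,Af\rangle\ge2\theta/\pi-1>0.484$. By (1), $a_2=\rho$ and $a_k<0.22$ for $k\ne2$. Indeed, $a_1,a_3,a_4,a_6$ are negative, $a_5=0.2180\ldots$, and $|a_k|\le1/(7\sigma)<0.2$ for $k\ge7$.

Rotate so that $\int f(x)\,x=(b,0,0,0)$ with $b\ge0$. The degree-one part of $f$ has squared norm $4b^2$. Splitting off this part, as in [10, Lemma 3], gives

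$$0.484<\langle f,Af\rangle\le4b^2\rho+0.22\,(1-4b^2),$$

which forces $b>3/8$. The function $g=f-h$ is orthogonal to $x_2,x_3,x_4$ and satisfies $g^2=-2gh$. Hence

$$\tfrac12\int|x_1|g^2=-\langle g,x_1\rangle=\frac4{3\pi}-b<\frac1{20},$$

and so $\frac7{10}\langle g,x_1\rangle^2\le\epsilon_0\int|x_1|g^2$. If $g\ne0$, Lemmas 1 and 2 now give $\langle g,Ag\rangle<\int\beta g^2$. By (8),

$$\langle f,Af\rangle-\langle h,Ah\rangle=\langle g,Ag\rangle-\int\beta g^2<0,$$

a contradiction. Therefore $f=h$.

The statement thus holds for $\theta=\pi-\varphi$, with $\varphi$ in some interval $(\varphi_1,\varphi_2)\subset(0,1)$. Let $j$ be odd. Starting at a uniform point, take $j$ steps of length $\pi-\varphi/j$ along a random great circle. The endpoints form a $(\pi-\varphi)$-pair. If $f$ agrees at the endpoints, then it agrees across at least one step. So $f$ agrees on a $(\pi-\varphi/j)$-pair with probability at least $\varphi/(j\pi)$, with equality only for hemispheres. The intervals $(\varphi_1/j,\varphi_2/j)$, for odd $j$, cover all sufficiently small positive numbers. □

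*Remark 1.* Averaging over great three-spheres gives the same inequality on $S^{d-1}$ for every $d\ge4$. On $S^2$ it fails at $\theta_*$ [1]. For antipodal colourings of $S^2$, hemispheres are optimal only at a discrete set of angles [3]. □

## 4. The relaxation gap at nullity four

Discretizing a graph on the sphere is a standard way to obtain gap instances [6, 12]. Here the discretization must also keep the nullity exactly four. We first record how the nullity is certified.

**Lemma 3.** *Let $W$ be symmetric and nonnegative, with entries summing to one and positive row sums $m=W\mathbf1$. Its diagonal may be nonzero. Let $t_0$ be the least eigenvalue of $\mathrm{diag}(m)^{-1}W$. Suppose that its eigenspace is the range of a rank-four matrix $P\in\mathbb R^{n\times4}$ with unit rows. Then $D=\frac12(1-t_0)\,\mathrm{diag}(m)$ and $X=PP^T$ are optimal, $\bar\gamma=(1-t_0)/2$, and $r=4$.*

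*Proof.* The matrix $D-Q=\frac12(W-t_0\,\mathrm{diag}(m))$ is positive semidefinite, and its null space is the range of $P$. The matrix $X$ is feasible and $(D-Q)X=0$, so both are optimal. The optimal $D$ is unique by [10, Theorem 1]. □

Deleting the diagonal of $W$ and renormalizing multiplies $Q$ and $D$ by $(1-\mathrm{trace}\,W)^{-1}$. It changes neither $X$ nor $r$.

From now on fix $\theta\in\Theta$ and put $t=\cos\theta$. For a partition of $S^3$ into cells $C_1,\dots,C_N$ of equal measure, let

$$B_{ij}=N\Pr[x\in C_i,\ x'\in C_j],$$

where $(x,x')$ is a $\theta$-pair.

**Lemma 4.** *For each sufficiently small $\eta>0$ there are such a partition with all $B_{ii}=0$, a rational symmetric stochastic matrix $H$, a rational $t_0\in(-1,0)$, and a rational rank-four matrix $P\in\mathbb R^{N\times4}$ with unit rows, such that*

1. *the least eigenvalue of $H$ is $t_0$, and its eigenspace is the range of $P$;*
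2. *$|t_0-t|\le\eta$ and $N^{-1}\sum_{i,j}|H_{ij}-B_{ij}|\le3\eta$.*

*Proof.* Let $\varphi=\pi-\theta<1$. The function $(\sin u)/u$ decreases on $(0,\pi]$, and beyond $\pi$ its modulus is at most $1/\pi<(\sin2)/2$. By (1), $|a_k|\le\cos\varphi=-t$ for $k\ge2$. Since $B$ is a compression of $-A$, its spectrum lies in $[t,1]$.

In the coordinates $(\sqrt a\,e^{i\xi},\sqrt{1-a}\,e^{i\xi'})$, the measure on $S^3$ is uniform in $(a,\xi,\xi')$. A fine even grid therefore gives cells of equal measure and of diameter at most any prescribed $\kappa$, which are permuted by $x\mapsto-x$. For small $\kappa$ we have $B_{ii}=0$. Choose a rational unit vector within $\kappa$ of each cell, with opposite vectors for opposite cells, and take these as the rows of $P$.

Then $P^T\mathbf1=0$. Entrywise, $P^TP/N=\frac14I+O(\kappa)$. Also $BP=tP+O(\kappa)$, because $\mathbb E[x'\mid x]=tx$. Define the rational orthogonal projections

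$$E=\mathbf1\mathbf1^T/N,\qquad\Pi=P(P^TP)^{-1}P^T,\qquad\Pi'=I-E-\Pi .$$

The entries of $\Pi$ are $O(1/N)$, and those of $B\Pi-t\Pi$ are $O(\kappa/N)$. Hence, entrywise,

$$\Pi'B\Pi'=B-E-B\Pi-\Pi B+\Pi B\Pi=B-E-t\Pi+O(\kappa/N).$$

It follows that

$$E+(1-\eta)t\,\Pi+\Pi'\big((1-\eta)B\big)\Pi'=\eta E+(1-\eta)B+O(\kappa/N),$$

and this matrix has positive entries when $\kappa$ is small compared with $\eta$.

On the left, replace $(1-\eta)t$ by a slightly smaller rational number $t_0$. Then replace $(1-\eta)B$ by a nearby rational symmetric matrix whose eigenvalues exceed $t_0$. Call the result $H$. It satisfies $H\mathbf1=\mathbf1$ and Part 1. If the replacements are close enough, it has positive entries and satisfies Part 2. □

**Theorem 2.** *For every $\theta\in\Theta$ and $\epsilon>0$ there is a graph with rational weights such that*

$$r=4,\qquad\Big|\bar\gamma-\frac{1-\cos\theta}2\Big|\le\epsilon,\qquad\gamma\le\frac\theta\pi+\epsilon .$$

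*Proof.* Take $W=H/N$. Lemmas 3 and 4 give $r=4$ and $\bar\gamma=(1-t_0)/2$. A sign vector defines a function on $S^3$ that is constant on cells. By Theorem 1 it cuts weight at most $\theta/\pi$ in $B/N$, and hence at most $\theta/\pi+3\eta$ in $W$. Since $\mathrm{trace}\,W\le3\eta$, deleting the diagonal changes these values by $O(\eta)$. Now take $\eta$ small. □

**Corollary 1.** *$\alpha_r=\alpha_{GW}$ if and only if $r\ge4$.*

*Proof.* For $r\ge4$, use Theorem 2 at $\theta_*$ and the bound $\gamma\ge\alpha_{GW}\bar\gamma$ of [7]. For $r\le3$, every optimal $X$ has rank at most three, and then $\gamma\ge0.8818\,\bar\gamma$ by [1]. □

*Remark 2.* Goemans and Williamson [7] also show that $\gamma\ge\pi^{-1}\arccos(1-2\bar\gamma)$ whenever $\bar\gamma\ge(1-\cos\theta_*)/2$. Since $\Theta\supset(\theta_1,\pi)$, this finer bound is also sharp at nullity four for all $\bar\gamma$ sufficiently close to 1. □

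## 5. Hardness of reducing the relaxation gap

We take the product of $H$ with the hard instances of [9]. The factor $H$ fixes the null space, and the next lemma shows that it creates no large cuts.

Let $Z,Z'$ be standard normal variables with correlation $t$. For $\lambda,\lambda'\in[-\infty,\infty]$ put

$$\Gamma_t(\lambda,\lambda')=\mathbb E\,\mathrm{sign}(Z+\lambda)\,\mathrm{sign}(Z'+\lambda').$$

The derivative of $\Gamma_t$ in $t$ is four times a value of the joint density. It is therefore at most $2/(\pi\sqrt{1-t^2})$ in modulus.

**Lemma 5.** *Let $\theta\in\Theta$. For all $\lambda_1,\dots,\lambda_N\in[-\infty,\infty]$,*

$$N^{-1}\sum_{i,j}B_{ij}\,\Gamma_t(\lambda_i,\lambda_j)\ge1-2\theta/\pi .$$

*Proof.* We use a random hyperplane with shifted thresholds, as in [14]. Let $\xi$ be a standard normal vector in $\mathbb R^4$, and set $f_\xi(x)=\mathrm{sign}(\xi^Tx+\lambda_i)$ for $x\in C_i$. For each $\xi$, Theorem 1 gives $\mathbb Ef_\xi(x)f_\xi(x')\ge1-2\theta/\pi$. For each pair $x,x'$ at distance $\theta$, the variables $\xi^Tx$ and $\xi^Tx'$ are standard normal with correlation $t$. Averaging over $\xi$ proves the lemma. □

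We need one conjecture and one published theorem.

A *unique game* is a bipartite graph without isolated vertices in which each edge $(v,w)$ carries a permutation $\pi_{vw}$ of $\{1,\dots,q\}$. A labelling satisfies the edge if $\pi_{vw}$ maps the label of $w$ to the label of $v$. The *value* of the game is the largest fraction of edges satisfied by one labelling.

**Unique Games Conjecture** [8, 9]. For every $\zeta>0$ there is a $q$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

For $f:\{-1,1\}^q\to[-1,1]$ with Fourier coefficients $\hat f(S)$, let

$$\mathrm{Inf}^{\,d}_j(f)=\sum_{S\ni j,\ |S|\le d}\hat f(S)^2 .$$

These influences are convex in $f$, are at most 1, and sum to at most $d$. Define $\lambda(f)$ by $\mathbb E\,\mathrm{sign}(Z+\lambda(f))=\mathbb Ef$. Uniform vectors $a,a'\in\{-1,1\}^q$ are *$t_0$-correlated* if the pairs $(a_j,a_j')$ are independent and $\mathbb Ea_ja_j'=t_0$.

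**Two-function Majority is Stablest theorem** ([5, Theorem 3.1], building on [11]). For $t_0\in(-1,0)$ and $\eta>0$ there are $\delta>0$ and $d$, independent of $q$, with the following property. If all influences $\mathrm{Inf}^{\,d}_j$ of $f,f':\{-1,1\}^q\to[-1,1]$ are below $\delta$, and $a,a'$ are $t_0$-correlated, then

$$\mathbb Ef(a)f'(a')\ge\Gamma_{t_0}(\lambda(f),\lambda(f'))-\eta. \tag{12}$$

**Theorem 3.** *Assume the Unique Games Conjecture, and let $\theta\in\Theta$ and $\epsilon>0$. Consider graphs with rational weights, $r=4$ and $|\bar\gamma-(1-\cos\theta)/2|\le\epsilon$, each given with rational optimal solutions $D$ and $X$. Among these it is NP-hard to distinguish*

$$\gamma\ge\bar\gamma-\epsilon\qquad\text{from}\qquad\gamma\le\theta/\pi+\epsilon .$$

*Proof.* Fix a small rational $\eta$. Take $H,N,P,t_0$ from Lemma 4, and then $\delta,d$ from (12). Choose $\zeta<\min\{\eta,\ \eta\delta^2/(4Nd)\}$ and the corresponding $q$. Constants in $O(\eta)$ depend only on $\theta$.

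**Construction.** Given a unique game, choose a uniform edge $(v,w)$, an independent uniform neighbour $w'$ of $v$, and $t_0$-correlated vectors $a,a'$. Output the pair

$$(w,\ a\circ\pi_{vw}),\qquad(w',\ a'\circ\pi_{vw'}).$$

This is the edge distribution of [9]. Let $K$ be its Markov operator. Modify the distribution by replacing the two endpoints, with probability $\eta$, by independent samples from their marginal. Call the resulting operator $K_\eta$.

Independently choose $(i,i')$ with probability $H_{ii'}/N$, and append $i$ and $i'$ to the two endpoints. This defines a rational weight matrix $W$ on the triples $(w,a,i)$. It is computable in polynomial time, and its Markov operator is $K_\eta\otimes H$.

**Nullity.** For a real function $F(w,a)$, put $F_v(a)=\mathbb E_wF(w,a\circ\pi_{vw})$, where $w$ is a uniform neighbour of $v$. The quadratic form of $K$ at $F$ is

$$\mathbb E\,F_v(a)F_v(a')\ \ge\ t_0\,\mathbb EF_v(a)^2\ \ge\ t_0\,\mathbb EF^2 .$$

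Hence the eigenvalues of $K_\eta$ on functions of mean zero lie in $[(1-\eta)t_0,\ 1-\eta]$. Their products with eigenvalues of $H$ are at least $(1-\eta)t_0>t_0$.

So the least eigenvalue of $K_\eta\otimes H$ is $t_0$, and its eigenspace is the range of $\mathbf1\otimes P$. Lemma 3 gives $r=4$, $\bar\gamma=(1-t_0)/2$, and explicit rational $D$ and $X$.

**Games of value at least $1-\zeta$.** Take an optimal labelling, and give $(w,a,i)$ the sign $a_j$, where $j$ is the label of $w$. Both $(v,w)$ and $(v,w')$ are satisfied with probability at least $1-2\zeta$. Therefore $\gamma\ge(1-\eta)(1-2\zeta)\bar\gamma$.

**Games of value at most $\zeta$.** Let $F(w,a,i)\in\{-1,1\}$ be any cut, and put $F_{v,i}(a)=\mathbb E_wF(w,a\circ\pi_{vw},i)$. Call $v$ *influential* if $\mathrm{Inf}^{\,d}_j(F_{v,i})\ge\delta$ for some $i$ and $j$.

We first show that $v$ is influential with probability less than $\eta$. Suppose otherwise, and label each influential $v$ by such a $j$. By convexity, at least a $\delta/2$ fraction of its neighbours $w$ satisfy

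$$\mathrm{Inf}^{\,d}_{\pi_{vw}^{-1}(j)}\big(F(w,\cdot,i)\big)\ge\delta/2 .$$

For each $w$, at most $2Nd/\delta$ labels have influence at least $\delta/2$ in one of the $N$ functions $F(w,\cdot,i)$. Give $w$ one of these labels at random, or any label if there are none. The expected fraction of satisfied edges is at least $\eta\delta^2/(4Nd)>\zeta$, a contradiction.

Now let $v$ not be influential. By (12), Part 2 of Lemma 4, the derivative bound for $\Gamma_t$, and Lemma 5,

$$\frac1N\sum_{i,i'}H_{ii'}\,\mathbb EF_{v,i}(a)F_{v,i'}(a')\ \ge\ \frac1N\sum_{i,i'}B_{ii'}\,\Gamma_t\big(\lambda(F_{v,i}),\lambda(F_{v,i'})\big)-O(\eta)\ \ge\ 1-\frac{2\theta}\pi-O(\eta).$$

Influential vertices and resampled edges together carry weight at most $2\eta$. Hence $\gamma\le\theta/\pi+O(\eta)$.

Finally, $\mathrm{trace}\,W\le\mathrm{trace}(H)/N\le3\eta$. Deleting the diagonal and taking $\eta$ small completes the proof. □

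**Corollary 2.** *Assume the Unique Games Conjecture and* P $\ne$ NP*, and let $\epsilon>0$.*

1. *No deterministic polynomial-time algorithm finds a cut of weight at least $(\alpha_{GW}+\epsilon)\gamma$ in every graph with $r=4$.*
2. *Let $\hat\gamma$ be an upper bound on $\gamma$ that is computable in polynomial time from $W,D,X$ when $r=4$. Then some graph with $r=4$ has both $\gamma\le(\alpha_{GW}+\epsilon)\bar\gamma$ and $\hat\gamma\ge\bar\gamma-\epsilon$.*

*Proof.* Apply Theorem 3 at $\theta_*$ with a sufficiently small tolerance. An algorithm as in Part 1 would separate its two cases. If Part 2 failed, the test $\hat\gamma\ge\bar\gamma-\epsilon$ would separate them. □

## 6. Numerical example and conclusions

Consider the continuous graph of $\theta_*$-pairs on $S^3$. Its relaxation has value $(1+\rho)/2=0.8445\ldots$, and the null space consists of the linear functions. By Theorem 1 its maximum cut is $\theta_*/\pi=0.7420\ldots$.

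The reduced-rank problem of [10] asks for the largest squared norm of the projection of a sign function on this null space. Its value is $\gamma_r=64/(9\pi^2)=0.7205\ldots$. The bound of [10, Lemma 3] becomes

$$\frac{1+\rho}2-(1-\gamma_r)\,\frac{\rho-a_5}2=0.7787\ldots,$$

which removes about 64% of the gap. It does so because $a_5$ is well separated from $\rho$. Corollary 2 shows, under its assumptions, that nullity four alone guarantees no such fraction to any polynomial-time bound.

Three questions remain:

- (a) What is the exact value of $\alpha_3$?
- (b) Does Theorem 1 hold for every $\theta\in[\theta_*,\pi)$?
- (c) Can the methods of [13] replace the Unique Games Conjecture in Theorem 3?
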